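# Sharp depth dependence of samplewise backpropagation for neural networks driven by long memory noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the exponent, how many samplewise gradients are needed to train a residual network of depth $N$ driven by fractional noise with Hurst exponent $H>1/2$ at the variance preserving scale $N^{-1/2}$. The width is fixed, and the coefficient bounds and the smoothness and strong convexity constants of the objective do not depend on $N$. Consider methods that observe the noise, trajectory and gradient of fresh samples, but no loss values. For large $N$ and small $\varepsilon$, the logarithm of the minimax number of samples needed for mean square error $\varepsilon$ has order
$$N^{1-1/(2H)}+N^{H-1/2}\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon).$$
The best constant in a worst case error bound $C/K$ after $K$ samples is $\exp\Theta(N^{2H-1})$, and the projected stochastic gradient method of Han and Xu attains it. At a small fixed accuracy, however, the last iterate of that method is not optimal for any deterministic choice of step and batch sizes. A variant that discards atypical noise attains the optimal exponent. The lower bounds hold in width two with an untrained diffusion coefficient. With loss values, polynomially many samples suffice.

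## 1. Introduction

A stochastic neural network injects noise into each residual layer and is trained by differentiating one realised trajectory at a time. For Brownian noise and a strongly convex objective, Archibald et al. (2024) bound the mean square error after $K$ iterations by $C(N/K+1/N)$, where $N$ is the depth and the second term is a discretisation error. Han and Xu (2026) replace the Brownian increments by fractional increments of the same variance and prove a $C/K$ bound for projected stochastic gradient descent (SGD). Their theorem concerns a fixed architecture. Its constant involves an explicit factor of order $N$ and assumed moment bounds for the adjoint, whose growth with depth is not quantified. We ask how small this constant can be when $H>1/2$, and whether another use of the same gradients can do better.

Two lines of work bear on this question. The first studies the size of fractional flows. Marion et al. (2025) found experimentally that $N^{-H}$ is the critical scale for residual networks with fractional weights, and Benning et al. (2026) proved a large depth limit at that scale. For fractional equations with time independent vector fields, pathwise Jacobian bounds are given by Hu and Nualart (2007), and tail bounds by Cass et al. (2013). León et al. (2023) treat an Euler scheme, and Boedihardjo et al. (2026) study optimal tails of the solution. The second line studies failures of pathwise gradients. Parmas et al. (2018) and Metz et al. (2021) describe their instability in chaotic systems. Suh et al. (2022) show that a steep step can make almost all sampled gradients vanish although their mean does not. To our knowledge, no minimax bound in terms of depth and Hurst exponent has been obtained for the training problem.

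A large gradient variance does not by itself give such a bound, since a method may discard the samples responsible for it. In our setting, doing so changes the exponent. Nor can a steep step be placed in the loss, because the coefficient bounds are fixed. The noise must create the step with overwhelming probability while the expected loss remains well conditioned. For upper bounds, the difficulty is that the coefficients may change arbitrarily between layers, so Young integration estimates do not apply directly.

Our contribution consists of lower bounds and an algorithm that matches them. For the problem class and observation model of Section 3, Theorem 5.6 gives the complexity for every small accuracy and every large depth. At a sufficiently small fixed accuracy, our results give the following worst case costs.

| Method | Number of trajectories |
|---|---|
| Projected SGD, last iterate, best deterministic step and batch sizes | $\exp\Theta(N^{2H-1})$ |
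| Best method using samplewise gradients and no loss values | $\exp\Theta(N^{1-1/(2H)})$ |
| A standard smoothing method using loss values | $O(N^3)$ |

The last row shows that the exponential cost comes from the information used by backpropagation. The upper bounds in the first two rows rest on Jacobian estimates that need no regularity in the layer index. The lower bounds use three explicit networks of width two.

Section 2 collects the Gaussian estimates, and Section 3 defines the training problem. Section 4 bounds the adjoint and presents the algorithms. Section 5 proves the lower bounds and the main theorem, and Section 6 concludes.

Throughout, $H\in(1/2,1)$ is fixed, $h=1/N$, and
$$\Lambda=N^{H-1/2},\qquad M=\Lambda^{1/H}=N^{1-1/(2H)},\qquad m=N/M=N^{1/(2H)}.$$
The noise accumulated over $k$ layers has standard deviation $\sqrt h\,k^H=(k/m)^H$. Thus the network consists of about $M$ stretches of unit noise, and its total noise has size $\Lambda$. Note that $\Lambda\le M\le\Lambda^2\le N$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm, and $\|u\|^2=h\sum_n|u_n|^2$ for the parameter norm. Positive constants $c,C$, and the meaning of "large $N$", depend only on $H$ and on the parameters $d,p,L,\mu$ of Section 3.

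## 2. Preliminaries

This section records the properties of fractional noise and the transport inequality used below.

### 2.1. Discrete Fractional Noise

Let $B^H$ be a standard fractional Brownian motion, and set
$$\xi_n=B^H_{n+1}-B^H_n,\qquad \delta_n=\sqrt h\,\xi_n,\qquad 0\le n<N.$$
Let $\Sigma_k$ be the covariance matrix of $k$ consecutive $\xi_n$. Write $\xi=\beta\eta$, where $\beta$ is the lower triangular Cholesky factor of $\Sigma_N$ and $\eta$ is standard Gaussian. Put $\mathcal F_n=\sigma(\eta_0,\dots,\eta_{n-1})$.

**Lemma 2.1 (Covariance and prediction).**

(a) Each row sum of $\Sigma_k$ lies in $[\tfrac12k^{2H-1},2k^{2H-1}]$, and $|\Sigma_k|\le2k^{2H-1}$.

(b) There is $\varsigma_0\in(0,1]$ such that a sum of $k$ consecutive $\xi_n$ has conditional variance at least $\varsigma_0^2k^{2H}$ given all earlier increments. The same holds given all later increments.

(c) Let $a_s,\dots,a_{s+k-1}$ be $\mathcal F_s$-measurable vectors, and let $\bar a=\max_n|a_n|$. For $q\in\{2,4\}$,
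$$\Big\|\sum_{n=s}^{s+k-1}a_n\delta_n\Big\|_q\le C\|\bar a\|_{2q}\,(k/m)^H.$$

*Proof.* The sum of row $j$ is $H\int_j^{j+1}(t^{2H-1}+(k-t)^{2H-1})\,dt$, and all entries are positive. This gives (a).

We use the representation of Mandelbrot and Van Ness (1968),
$$B^H_t=c_H\int_{\mathbb R}\big((t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big)\,dW_r.$$
Given the increments of $W$ up to time $s$, the variance of $B^H_{s+k}-B^H_s$ is $c_H^2k^{2H}/(2H)$. This proves the first part of (b). The second follows because a scalar stationary Gaussian sequence is reversible.

For $j\ge1$, the same representation gives
$$\|\mathbb E[\xi_{s+j}\mid\mathcal F_s]\|_2^2\le c_H^2\int_j^\infty\big((1+r)^{H-1/2}-r^{H-1/2}\big)^2dr\le Cj^{2H-2}.$$
Hence $\sum_n|\mathbb E[\delta_n\mid\mathcal F_s]|$ has $L^{2q}$ norm at most $C\sqrt h\,k^H$. Hölder's inequality then bounds the predictable part of the sum in (c). The remaining part is conditionally centred Gaussian, with conditional second moment at most $h|\Sigma_k|k\bar a^2\le2\bar a^2(k/m)^{2H}$. ∎

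Let $\Pi$ be the spectral projection of $\Sigma_N$ onto its eigenvalues larger than $M$. Define
$$Q=\sum_{n<N}\delta_n^2,\qquad \mathcal A_R=\{|\Pi\xi|\le R\},\qquad \mathcal E_z=\{Q\le z,\ \max_n|\delta_n|\le\tfrac12\}.$$

**Lemma 2.2 (Typical noise).**

(a) There is $C_0$ such that $\mathbb E|\Pi\xi|^2\le C_0^2M^2$. If $t>0$ and $R=C_0M+2\Lambda\sqrt t$, then $\mathbb P(\mathcal A_R^c)\le e^{-t}$.

(b) For large $N$ and $4\le z\le\Lambda^2$, we have $\mathbb P(\mathcal E_z^c)\le2\exp(-zN^{2-2H}/16)$.

*Proof.* The spectral density of $\xi$ is at most $C|\omega|^{1-2H}$ on $[-\pi,\pi]$ (Beran, 1994). Split it at $|\omega|=C'/m$, with $C'$ large. Since $m^{2H-1}=M$, this writes $\Sigma_N=\Sigma'+\Sigma''$ with positive semidefinite summands satisfying
$$|\Sigma''|\le M/2,\qquad \operatorname{tr}\Sigma'\le CNm^{2H-2}=CM^2.$$
Consequently
$$\operatorname{tr}(\Pi\Sigma_N)\le CM^2+\tfrac M2\operatorname{rank}\Pi\le CM^2+\tfrac12\operatorname{tr}(\Pi\Sigma_N),$$
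which proves the moment bound. The function $|\Pi\beta\eta|$ is $\sqrt2\Lambda$-Lipschitz in $\eta$, so Gaussian concentration completes (a).

Similarly, $\sqrt Q$ has mean at most one and Lipschitz constant at most $\sqrt2N^{H-1}$. Thus $\mathbb P(Q>z)\le\exp(-zN^{2-2H}/16)$ for $z\ge4$. Finally, $\mathbb P(\max_n|\delta_n|>1/2)\le2Ne^{-N/8}$ and $zN^{2-2H}\le N$. ∎

### 2.2. An Adapted Transport Inequality

**Lemma 2.3 (Talagrand, 1996).** Let a probability measure $\mathbb Q$ on $\mathbb R^N$ have finite relative entropy $\mathcal D$ with respect to the standard Gaussian measure. There are $\mathcal F_{n+1}$-measurable variables $w_n$ such that $\eta+w$ has law $\mathbb Q$ and $\mathbb E|w|^2\le2\mathcal D$.

*Proof.* Generate the coordinates in order, obtaining coordinate $n$ from $\eta_n$ by the monotone map onto its conditional law under $\mathbb Q$. Talagrand's one dimensional inequality bounds the conditional mean of $w_n^2$ by twice the conditional relative entropy. Sum over $n$ using the chain rule for entropy. ∎

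## 3. Network Model and Training Problem

We use the network of Han and Xu (2026) with time horizon one, initial state zero and parameter set $\mathcal U=[-1,1]^p$ in each layer.

### 3.1. Forward Dynamics and Cost

For $u\in\mathcal U^N$, the state in $\mathbb R^d$ and the realised loss are
$$X_{n+1}=X_n+h\,b(n,X_n,u_n)+\sigma(n,X_n,u_n)\delta_n,\qquad X_0=0,$$
$$\mathcal L(u,\xi)=\Phi(X_N)+h\sum_{n<N}\ell(n,X_n,u_n).$$
The objective is $J(u)=\mathbb E\mathcal L(u,\xi)$. Gradients in $u$ refer to the inner product associated with $\|\cdot\|$.

**Assumption 3.1 (Regularity).** The functions $b,\sigma,\ell,\Phi$ are $C^2$ in $(x,u)$. Their first and second derivatives are bounded by $L$ and are $L$-Lipschitz. Moreover, $|b|\le L(1+|x|+|u|)$ and $|\sigma|\le L$.

**Assumption 3.2 (Conditioning).** On $\mathcal U^N$, the objective $J$ is $\mu$-strongly convex and $\nabla J$ is $L$-Lipschitz.

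These are the hypotheses of Han and Xu with constants independent of depth, and without their moment assumption. Let $\mathcal P_N$ be the class of problems satisfying them, and let $u^*$ denote the minimiser. We fix $d\ge2$, $p\ge1$, $\mu\in(0,1/2]$ and $L\ge L_0$. Here $L_0$ depends only on $p$ and is large enough to bound the fixed smooth functions used in Section 5.

The Jacobian from layer $k$ to layer $n$ is
$$Y_{k,n}=(I+hb_x+\delta_{n-1}\sigma_x)\cdots(I+hb_x+\delta_k\sigma_x),\qquad Y_{k,k}=I,$$
where each factor is evaluated at its own layer along the trajectory. The backward sweep computes
$$\widehat p_n=Y_{n,N}^*\Phi_x(X_N)+h\sum_{j=n}^{N-1}Y_{n,j}^*\ell_x(j),\qquad
\widehat g_n=\ell_u(n)+\big(b_u(n)+\sqrt N\,\xi_n\sigma_u(n)\big)^*\widehat p_{n+1}.\tag{1}$$
The vector $\widehat g(u,\xi)$ is the gradient of $\mathcal L(\cdot,\xi)$. At fixed $N$ it is bounded by a polynomial in $|\xi|$, uniformly in $u$. We may therefore differentiate under expectations, and $\mathbb E\widehat g=\nabla J$.

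### 3.2. Gradient Methods and Minimax Risk

**Definition 3.3 (Samplewise gradient method).** In each of $K$ rounds, the method chooses $u\in\mathcal U^N$ using its previous observations and private randomness. A fresh independent copy of $\xi$ is then drawn, and the method observes $\xi$, the trajectory $(X_n)_{n\le N}$ and $\widehat g(u,\xi)$. After the last round it returns an estimate $\widehat u$. The method may depend on $N$, $K$ and the class parameters, but it has no other access to the problem. Set
$$\mathcal R_N(K)=\inf_{\text{methods}}\ \sup_{\mathcal P_N}\mathbb E\|\widehat u-u^*\|^2,\qquad K_N(\varepsilon)=\min\{K\ge1:\mathcal R_N(K)\le\varepsilon\}.$$

The definition covers mini batches, momentum, Adam, gradient clipping and iterate averaging, provided they use fresh noise. It excludes loss evaluations and the reuse of an observed noise vector.

## 4. Adjoint Estimates and Training Algorithms

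We first bound the Jacobian, both unconditionally and on the event $\mathcal A_R$. The gap between the two bounds leads to the improved algorithm.

### 4.1. A Discrete Sewing Estimate

The following argument uses dyadic subdivision and conditioning, in the spirit of stochastic sewing (Lê, 2020).

**Lemma 4.1 (Layer dependent recursions).** Let $(Z_n)$ be adapted, with values in a subset of a Euclidean space, and suppose that
$$Z_{n+1}=Z_n+F_n(Z_n)\delta_n+D_n,\qquad D_n\in L^2.$$
Assume that the deterministic maps $F_n$ are bounded by $L'$ and are $L'$-Lipschitz on that subset. Then, with $C$ depending also on $L'$,
$$\|Z_t-Z_0\|_2\le C\Big(M+\sum_{n<t}\|D_n\|_2\Big),\qquad t\le N.$$

*Proof.* Consider dyadic integer intervals $I=[s,s')\subset[0,t)$ of length at most $m$. Define
$$Z_I=Z_{s'}-Z_s,\qquad A_I=\sum_{n\in I}F_n(Z_s)\delta_n,\qquad R_I=Z_I-A_I,$$
$$\omega_I=\frac{|I|}m+\sum_{n\in I}\|D_n\|_2,\qquad \Theta=\max_I\frac{\|R_I\|_2}{\omega_I}<\infty.$$
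Lemma 2.1(c) gives $\|A_I\|_4\le C(|I|/m)^H\le C\sqrt{\omega_I}$. Also $\||R_I|\wedge1\|_4\le\|R_I\|_2^{1/2}$. Hence
$$\||Z_I|\wedge1\|_4\le C\sqrt{(1+\Theta)\omega_I}.\tag{2}$$

If $I$ has halves $I^-=[s,r)$ and $I^+=[r,s')$, then
$$R_I-R_{I^-}-R_{I^+}=\sum_{n\in I^+}\big(F_n(Z_r)-F_n(Z_s)\big)\delta_n.$$
The coefficients on the right are $\mathcal F_r$-measurable and bounded by $2L'(|Z_{I^-}|\wedge1)$. By (2) and Lemma 2.1(c), the sum has $L^2$ norm at most $C\sqrt{(1+\Theta)\omega_I}\,(|I|/m)^H$.

Iterate down to single layers, where $R_{\{n\}}=D_n$. For the dyadic subintervals $I'\subset I$ of a given length $k$, the Cauchy–Schwarz inequality gives
$$\sum_{I'}\sqrt{\omega_{I'}}\,(k/m)^H\le\sqrt{\omega_I|I|/k}\,(k/m)^H\le\omega_I(k/m)^{H-1/2}.$$
Since $H>1/2$, the sum over dyadic $k\le m$ is at most $C\omega_I$. Therefore $\Theta\le1+C\sqrt{1+\Theta}$, and so $\Theta\le C$.

It follows that $\|Z_I\|_2\le C((|I|/m)^H+\omega_I)$. To conclude, partition $[0,t)$ into at most $2M$ intervals of the largest dyadic length not exceeding $m$, and at most one interval of each smaller dyadic length. ∎

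### 4.2. Moments of the Jacobian

To pass from Lemma 4.1 to exponential moments, we use a discrete form of the variational method of Boué and Dupuis (1998).

**Theorem 4.2 (Jacobian moments).** Under Assumption 3.1, for all $u\in\mathcal U^N$, $0\le k\le n\le N$, $q\ge1$ and $R>0$,
$$\|Y_{k,n}\|_q\le e^{C(M+q\Lambda^2)},\qquad \|Y_{k,n}\mathbf 1_{\mathcal A_R}\|_q\le e^{C(R+qM)}.\tag{3}$$
Consequently,
$$\mathbb E\|\widehat g\|^2\le e^{C\Lambda^2},\qquad \mathbb E\big[\|\widehat g\|^2\mathbf 1_{\mathcal A_R}\big]\le e^{C(R+M)}.\tag{4}$$

*Proof.* Fix a unit vector $v$ and put $G(\xi)=\log^+|Y_{k,n}v|$.

*Step 1: adapted perturbations.* Let $e_j$ be $\mathcal F_{j+1}$-measurable, with $\bar e=(\mathbb E\sum_je_j^2)^{1/2}<\infty$. We claim that
$$\mathbb EG(\xi+e)\le C(M+\bar e).\tag{5}$$
Put $\epsilon_j=\sqrt h\,e_j$, so that $\sum_j\|\epsilon_j\|_2\le\bar e$. Let $X'$ be the state driven by $\xi+e$. Lemma 4.1 with $D_j=hb+\sigma\epsilon_j$ gives
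$$\|X_t'\|_2\le C\Big(M+\bar e+h\sum_{j<t}\|X_j'\|_2\Big).$$
By Grönwall's inequality, $\max_t\|X_t'\|_2\le C(M+\bar e)$.

Along $X'$, set $\theta_k=v$ and, for $j\ge k$,
$$\alpha_j=\big(hb_x+(\delta_j+\epsilon_j)\sigma_x\big)\theta_j,\qquad \theta_{j+1}=\frac{\theta_j+\alpha_j}{|\theta_j+\alpha_j|}.$$
If the denominator vanishes, take $\theta_{j+1}=\theta_j$. Then $|Y_{k,n}v|=\prod_{j=k}^{n-1}|\theta_j+\alpha_j|$.

Write $r_j=\min\{|\alpha_j|,|\alpha_j|^2\}$. Taylor's formula for small $\alpha_j$, and the triangle inequality otherwise, give
$$\log|\theta_j+\alpha_j|\le\langle\theta_j,\alpha_j\rangle+2r_j,\qquad
\big|\theta_{j+1}-\theta_j-\alpha_j+\langle\theta_j,\alpha_j\rangle\theta_j\big|\le Cr_j.$$
Considering which of $|\delta_j|$ and $h+|\epsilon_j|$ is larger shows that $r_j\le C(h+\delta_j^2+|\epsilon_j|)$.

Let $S_t=\sum_{j=k}^{t-1}\langle\theta_j,\sigma_x\theta_j\rangle\delta_j$, and keep $(\theta,S)$ equal to $(v,0)$ before layer $k$. The process $Z=(X',\theta,S)$ satisfies Lemma 4.1 with
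$$F_j=\big(\sigma,\ \sigma_x\theta-\langle\theta,\sigma_x\theta\rangle\theta,\ \langle\theta,\sigma_x\theta\rangle\big)\quad(j\ge k),\qquad F_j=(\sigma,0,0)\quad(j<k).$$
These maps are bounded and Lipschitz on $\{|\theta|=1\}$. The preceding estimates give $\sum_j\|D_j\|_2\le C(M+\bar e)$, so $\|S_n\|_2\le C(M+\bar e)$. Since
$$G(\xi+e)\le|S_n|+C\sum_j(h+\delta_j^2+|\epsilon_j|),$$
inequality (5) follows.

*Step 2: change of measure.* Let $\mathcal A$ be either the whole space or $\mathcal A_R$, and put $\mathcal Z=\mathbb E[\mathbf 1_{\mathcal A}e^{qG}]$. This is finite because $G$ has at most linear growth in $\xi$. Let $\mathbb Q$ have density $\mathbf 1_{\mathcal A}e^{qG}/\mathcal Z$ with respect to the law of $\eta$. Its relative entropy is $\mathcal D=q\mathbb E_{\mathbb Q}G-\log\mathcal Z$. Take $w$ from Lemma 2.3 and apply (5) with $e=\beta w$. This gives
$$\log\mathcal Z\le Cq(M+\bar e)-\mathcal D.$$

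In all cases $\bar e\le2\Lambda\sqrt{\mathcal D}$. Maximising over $\mathcal D$ gives $\log\mathcal Z\le C(qM+q^2\Lambda^2)$.

If $\mathcal A=\mathcal A_R$, then $|\Pi(\xi+e)|\le R$ almost surely, so $|\Pi e|\le R+|\Pi\xi|$. Moreover, $|(I-\Pi)\beta|^2\le M$ by the definition of $\Pi$. Lemma 2.2(a) now yields
$$\bar e\le R+C_0M+\sqrt{2M\mathcal D},$$
and hence $\log\mathcal Z\le C(qR+q^2M)$. Summing over $v$ in an orthonormal basis proves (3).

Finally, (4) follows from (1), Hölder's inequality and (3) with $q=4$. The additional factor $N$ is absorbed because $\log N\le CM$. ∎

### 4.3. Training Procedures

All three procedures use the update
$$u^{k+1}=\operatorname{Proj}_{\mathcal U^N}(u^k-\lambda_k\widetilde g^{\,k}),\qquad \lambda_k=\frac2{\mu(k+1)},\tag{6}$$
with different estimators $\widetilde g^{\,k}$. We need the following standard estimate.

**Lemma 4.3 (SGD with bias).** Let Assumption 3.2 hold. Suppose that, given the past, the mean of $\widetilde g^{\,k}$ is within $\Gamma_0$ of $\nabla J(u^k)$ and its second moment is at most $\Gamma^2$. Then, for $K\ge2$,
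$$\mathbb E\|u^K-u^*\|^2\le\frac{\Gamma_0^2}{\mu^2}+\frac{4\Gamma^2}{\mu^2K}.$$

*Proof.* Put $a_k=\mathbb E\|u^k-u^*\|^2$. The projection is non-expansive, and $\langle\nabla J(u),u-u^*\rangle\ge\mu\|u-u^*\|^2$. Together with Young's inequality, these facts give
$$a_{k+1}\le(1-\mu\lambda_k)a_k+\lambda_k\Gamma_0^2/\mu+\lambda_k^2\Gamma^2.$$
Multiply by $k(k+1)$ and sum over $1\le k<K$. ∎

Taking $\widetilde g=\widehat g$ gives the method of Han and Xu. The improved method has parameters $R>0$ and $\tau\in(0,1)$. At the current iterate $u$, it proceeds as follows.

1. Draw $\zeta\in\mathcal U^N$ with independent coordinates of density proportional to $(1-z^2)^2$, and put $u'=(1-\tau)u+\tau\zeta$.
2. Run one forward and one backward sweep at $u'$ with fresh noise $\xi$.
3. Apply (6) with $\widetilde g=\mathbf 1_{\mathcal A_R}(\xi)\,\widehat g(u',\xi)$.

The rejection rule depends only on the noise, so the retained gradient is still the gradient of a loss. The random perturbation in the first step then lets us bound the bias through the size of the discarded loss.

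**Theorem 4.4 (Upper bounds).** Consider any problem in $\mathcal P_N$, and let $0<\varepsilon\le1/2$.

(a) The scheme (6) with $\widetilde g=\widehat g$ satisfies $\mathbb E\|u^K-u^*\|^2\le e^{C\Lambda^2}/K$ for all $K\ge1$.

(b) With suitable $R$ and $\tau$, independent of the problem, the improved method reaches mean square error $\varepsilon$ using at most
$$\varepsilon^{-1}\exp\big(CM+C\Lambda\sqrt{\log(1/\varepsilon)}\big)$$
trajectories.

(c) If loss values are available, $CN^3\varepsilon^{-2}$ trajectories suffice for mean square error $\varepsilon$.

*Proof.* Part (a) follows from (4) and Lemma 4.3. The case $K=1$ is covered by the bounded diameter of $\mathcal U^N$.

Let $\mathsf s(\zeta)$ be obtained by applying $z\mapsto4Nz/(1-z^2)$ to each coordinate of $\zeta$. Then $\mathbb E\mathsf s=0$ and $\mathbb E\|\mathsf s\|^2\le CN^2$. For $f\in C^1(\mathcal U^N)$, integration by parts gives
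$$\mathbb E\nabla f(u')=\tau^{-1}\mathbb E[f(u')\mathsf s(\zeta)].\tag{7}$$
Put $\mathcal L_0=\Phi(0)+h\sum_n\ell(n,0,0)$. Grönwall's inequality gives $|X_n|\le C(1+\sum_j|\delta_j|)$, and hence
$$\sup_{u\in\mathcal U^N}\|\mathcal L(u,\xi)-\mathcal L_0\|_2\le C\sqrt N.\tag{8}$$

For (b), take $t=\log(N^3/\tau^4)$ and $R=C_0M+2\Lambda\sqrt t$. Define
$$f(u)=\mathbb E\big[\mathbf 1_{\mathcal A_R^c}(\mathcal L(u,\xi)-\mathcal L_0)\big].$$
By (8) and Lemma 2.2(a), $|f|\le C\sqrt Ne^{-t/2}=C\tau^2/N$. The estimator has mean $\mathbb E\nabla J(u')-\mathbb E\nabla f(u')$. Assumption 3.2 and (7) therefore bound its bias by $C\tau$.

Choose $\tau=c\sqrt\varepsilon$. Since $\Lambda\sqrt{\log N}\le CM$, we have $R\le C(M+\Lambda\sqrt{\log(1/\varepsilon)})$. Now (4) and Lemma 4.3 prove (b).

For (c), use a smoothing estimator of the kind in Flaxman et al. (2005),
$$\widetilde g=\tau^{-1}\big(\mathcal L(u',\xi)-\mathcal L(u,\xi')\big)\mathsf s(\zeta),$$
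where $\xi'$ is another fresh noise vector. By (7) its bias is at most $C\tau$, and by (8) its second moment is at most $CN^3/\tau^2$. Take $\tau=c\sqrt\varepsilon$ in Lemma 4.3. ∎

## 5. Complexity Analysis

Throughout this section $N$ is large. The examples have state $(x,y)\in\mathbb R^2$, one parameter per layer, and $\sigma_u\equiv0$. For larger $d$ and $p$, keep the additional state coordinates at zero and let the additional parameters enter only through a quadratic running cost.

### 5.1. A Common Construction

Put $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Let $\mathbf e$ be the indicator of the first $N_1$ layers, so that $1/3\le\|\mathbf e\|^2\le1/2$. In these layers take $b=(0,u)$ and $\sigma=(0,a)$, with a constant $0<a\le1$. Then
$$x_{N_1}=0,\qquad y_{N_1}=\bar u+G,\qquad \bar u=\langle u,\mathbf e\rangle\in[-\tfrac12,\tfrac12],\qquad G=a\sum_{n<N_1}\delta_n.$$
In the remaining layers $b=0$ and $\sigma$ does not depend on $u$. Thus
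$$\Phi(X_N)=\mathcal T(\bar u+G,\xi^+),\qquad \xi^+=(\xi_n)_{n\ge N_1},$$
for a function $\mathcal T(y,\xi^+)$. The running cost equals $\frac12(u-\vartheta_n)^2$ on $\mathcal U$, where $|\vartheta_n|\le1/2$, and is smoothly cut off outside. Writing $\psi(s)=\mathbb E\mathcal T(s+G,\xi^+)$, we obtain
$$J(u)=\tfrac12\|u-\vartheta\|^2+\psi(\bar u),\qquad \widehat g=u-\vartheta+\partial_y\mathcal T(\bar u+G,\xi^+)\,\mathbf e.\tag{9}$$

Given $\xi^+$, the variable $G$ has law $\mathcal N(\nu,\varsigma^2)$. Here $\nu$ is linear in $\xi^+$, and $\varsigma^2\ge\varsigma_0^2\operatorname{Var}G$ by Lemma 2.1(b). If $|\Phi|\le\kappa$, differentiation of this Gaussian density gives
$$|\psi'|\le\kappa/\varsigma,\qquad |\psi''|\le2\kappa/\varsigma^2.$$
We always arrange that $\kappa\le\frac12\min\{\varsigma,\varsigma^2\}$. The Hessian of $J$ then lies between $\frac12I$ and $\frac32I$, so Assumption 3.2 holds whatever the second half of the network does. The unconstrained minimiser of the expression for $J$ in (9) satisfies
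$$u^*=\vartheta-\psi'(\bar u^*)\mathbf e.\tag{10}$$
Since $|\psi'|\le1/2$, this point belongs to $\mathcal U^N$ and is the constrained minimiser.

**Lemma 5.1 (One Euler step).** Let $f:\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $f(y)\ne0$, and let $|\alpha|\le1/2$. Then $f$ has no zero between $y$ and $y+\alpha f(y)$, and
$$\Big|\int_y^{y+\alpha f(y)}\frac{dz}{f(z)}-\alpha\Big|\le\alpha^2.$$

*Proof.* Substitute $z=y+sf(y)$. The ratio $f(z)/f(y)$ lies in $[1-|s|,1+|s|]$, so its reciprocal is within $2|s|$ of one. ∎

### 5.2. Lower Bounds for All Gradient Methods

We construct pairs of problems that differ only in the sign of the terminal loss. The mechanism is the steep step of Suh et al. (2022), with the steepness now produced by the noise.

Take $a=\sqrt N\,N_1^{-H}$, so that $G$ is standard normal and $\varsigma_0\le\varsigma\le1$. Set $\vartheta=0$ and $\kappa=\varsigma_0^2/2$. For $n\ge N_1$ let
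$$\sigma(n,x,y)=\big(f_n(x),\,a_n(x)\tanh y\big),\qquad |a_n|\le1,$$
and take
$$\Phi_\pm(x,y)=\pm\kappa\chi(x)\phi(y),\qquad 0\le\chi\le1.$$
Here $\phi$ is a fixed smooth nondecreasing function equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The functions $f_n,a_n,\chi$ are chosen below, with uniformly bounded derivatives of every fixed order.

The coordinate $x_n$ depends only on $\xi^+$. So do
$$\alpha_n=a_n(x_n)\delta_n,\qquad \varrho=\sum_{n\ge N_1}(\alpha_n-\alpha_n^2),\qquad \Omega_0=\Big\{\max_{n\ge N_1}|\alpha_n|\le\tfrac12\Big\}.$$
Write $y_N=F(y_{N_1})$. On $\Omega_0$ the map $F$ is odd and increasing. Since $\log\sinh$ is a primitive of $1/\tanh$, Lemma 5.1 gives
$$\sinh F(y)\ge e^{\varrho}\sinh y\qquad\text{for }y>0,\text{ on }\Omega_0.\tag{11}$$

**Lemma 5.2 (Two point bound).** There is $c_0>0$ with the following property. Define
$$\pi_*=\mathbb P(\Omega_0^c)+\mathbb E\big[\mathbf 1_{\{\chi(x_N)>0\}}\min\{1,2\varsigma_0^{-1}e^{-\varrho}\}\big],$$
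$$\Delta=c_0\,\mathbb E\big[\mathbf 1_{\Omega_0\cap\{\varrho\ge0\}}\chi(x_N)e^{-\nu^2/\varsigma_0^2}\big]-\mathbb P(\Omega_0^c).$$
If $\Delta>0$ and $K\pi_*\le1/2$, then $\mathcal R_N(K)\ge\Delta^2/6$.

*Proof.* Let $\varphi_\varsigma$ be the density of $\mathcal N(0,\varsigma^2)$. For the problem with $\Phi_+$,
$$\psi'(s)=\kappa\,\mathbb E\Big[\chi(x_N)\int(\phi\circ F)'(y)\,\varphi_\varsigma(y-s-\nu)\,dy\Big].$$
Integration by parts bounds the absolute value of the inner integral by $1/\varsigma_0$. On $\Omega_0$ the integral is nonnegative. If also $\varrho\ge0$, then by (11) the function $\phi\circ F$ rises from $-1$ to $1$ within $[-1,1]$. The integral is then at least $ce^{-\nu^2/\varsigma_0^2}$ for $|s|\le1/2$.

Thus $\psi'\ge\Delta$ on $[-1/2,1/2]$ for a suitable $c_0$. Changing the sign of $\Phi$ changes the sign of $\psi$, so (10) gives $\|u_+^*-u_-^*\|^2\ge4\Delta^2/3$.

For the same query and noise, the two problems have the same trajectory. By (9), they also have the same gradient unless $\chi(x_N)>0$ and $|y_N|<1$. On $\Omega_0$, the latter condition and (11) imply $|\bar u+G|\le2e^{-\varrho}$. Conditioning on $\xi^+$ shows that the observations differ with probability at most $\pi_*$, for every query.

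Run a method on both problems with the same randomness. With probability at least $1-K\pi_*\ge1/2$, it returns the same point. The sum of its two risks is therefore at least $\frac14\|u_+^*-u_-^*\|^2$. ∎

The first example converts centred noise into a steady increase of $\varrho$. Its $x$ coordinate follows the projective action of alternating shears. We control it by conditional anti-concentration, as in large disorder arguments for random operators (Aizenman and Molchanov, 1993).

**Lemma 5.3 (Amplification by typical noise).** If $K\le e^{cM}$, then $\mathcal R_N(K)\ge c$.

*Proof.* Let $A$ be a large absolute constant. Divide the second half into $l=\lfloor N_2/k\rfloor$ blocks of length $k=\lceil(A/\varsigma_0)^{1/H}m\rceil$, and set $\sigma=0$ in any remaining layers. Then $cM\le l\le M$. Let $G_j$ and $Q_j$ be the sums of $\delta_n$ and $\delta_n^2$ over block $j$. By Lemma 2.1(b), $G_j$ has conditional standard deviation at least $A$ given the earlier noise.

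Put $g_j=\cos^2$ for odd $j$ and $g_j=\sin^2$ for even $j$. In block $j=1,\dots,l$ choose
$$f_n=g_j,\qquad a_n=-g_j'g_j,$$
and take $\chi\equiv1$. Let $x^{(j)}$ be the value of $x$ after block $j$, with $x^{(0)}=0$.

Within block $j$, Taylor's formula gives $\alpha_n\ge g_j(x_n)-g_j(x_{n+1})-\delta_n^2$. Since $g_j+g_{j-1}=1$ and $g_0(0)=0$, summation yields
$$\varrho\ge l-2\sum_{j=1}^lg_j(x^{(j)})-2Q.\tag{12}$$

Let $t_j=\tan$ for odd $j$ and $t_j=-\cot$ for even $j$. Then $t_j'=1/g_j$ and $g_j=1/(1+t_j^2)$. Call block $j$ *bad* if
$$g_j(x^{(j-1)})\ne0\quad\text{and}\quad|t_j(x^{(j-1)})+G_j|\le4.$$
Suppose that $\max_n|\delta_n|\le1/2$. A zero of $g_j$ is fixed throughout block $j$. From any other starting point, Lemma 5.1 gives
$$|t_j(x^{(j)})-t_j(x^{(j-1)})-G_j|\le Q_j.$$
Hence $g_j(x^{(j)})\le1/10$ unless the block is bad or $Q_j>1$. If $l_{\rm bad}$ counts the bad blocks, (12) implies
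$$\varrho\ge\tfrac45l-2l_{\rm bad}-4Q.$$

Given the earlier noise, each block is bad with probability at most $4/A$. Successive conditioning and a union bound over subsets give
$$\mathbb P(l_{\rm bad}\ge l/10)\le2^l(4/A)^{l/10}\le e^{-l}$$
when $A$ is large. Lemma 2.2(b) gives $\mathbb P(\mathcal E_{l/40}^c)\le e^{-l}$. Thus $\Omega_0\cap\{\varrho\ge l/2\}$ has probability at least $1-2e^{-l}$.

It follows that $\pi_*\le Ce^{-l/2}$. Since $\mathbb E\nu^2\le1$, we also have $\Delta\ge c$. Apply Lemma 5.2. ∎

The second example places the useful information on a rare event that also produces strong amplification.

**Lemma 5.4 (Amplification by rare noise).** There is $C_2\ge1$ such that, for all $t\ge1$,
$$\mathcal R_N(K)>e^{-C_2t}\qquad\text{whenever}\qquad K\le c\exp\big(\tfrac14\max\{t,\Lambda\sqrt t\}\big).$$

*Proof.* Take $f_n\equiv1$. Then $x_N=S:=\sum_{n\ge N_1}\delta_n$ is centred Gaussian with standard deviation $\Lambda_2\in[\Lambda/2,\Lambda]$. Put $z=\Lambda_2\sqrt t$. Let $\chi$ be a translate of a fixed smooth step, equal to zero on $(-\infty,z]$ and to one on $[z+1,\infty)$.

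Write $\nu=rS/\Lambda_2+\nu'$, where $|r|\le1$ and $\nu'$ is centred Gaussian, independent of $S$, with variance at most one. The event
$$\{\sqrt t+1\le S/\Lambda_2\le\sqrt t+2,\ |\nu'|\le1\}$$
has probability at least $e^{-Ct}$. On it, $\chi(S)=1$ and $\nu^2\le16t$. Therefore
$$\mathbb E\big[\chi(S)e^{-\nu^2/\varsigma_0^2}\big]\ge e^{-C_1t}.\tag{13}$$

If $t>\Lambda^2$, take $a_n\equiv0$. Then $\varrho=0$ and $\Omega_0$ is the whole space. Thus $\pi_*\le\mathbb P(S>z)\le e^{-t/2}$ and $\Delta\ge c_0e^{-C_1t}$.

If $1\le t\le\Lambda^2$, take $a_n\equiv1$. The event $\mathcal E_{z/2}$ is contained in $\Omega_0$, and on $\mathcal E_{z/2}\cap\{S>z\}$ we have $\varrho\ge S-Q\ge z/2$. Since $\max\{t,\Lambda\}/2\le z\le\Lambda^2$, Lemma 2.2(b) gives
$$\mathbb P(\mathcal E_{z/2}^c)\le2e^{-zN^{2-2H}/32}=o(1)\min\{e^{-z},e^{-C_1t}\}$$
as $N\to\infty$, uniformly in this range of $t$. Hence $\pi_*\le Ce^{-z/2}\le Ce^{-\Lambda\sqrt t/4}$, while (13) gives $\Delta\ge\frac12c_0e^{-C_1t}$.

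Lemma 5.2 completes the proof in both cases. ∎

### 5.3. A Stronger Lower Bound for Projected SGD

SGD reacts to rare large gradients even when they carry no useful information. We produce such gradients with alternating periodic shears, a construction familiar from chaotic mixing (Pierrehumbert, 1994).

**Theorem 5.5 (Projected SGD at fixed accuracy).** Let $N$ be large. Fix an initial point $u^0\in\mathcal U^N$, deterministic step sizes $\lambda_0,\dots,\lambda_{T-1}\ge0$, and deterministic batch sizes $B_0,\dots,B_{T-1}\ge1$. If $K=\sum_kB_k\le e^{c\Lambda^2}$, there is a problem in $\mathcal P_N$ on which projected mini batch SGD satisfies
$$\mathbb E\|u^T-u^*\|^2\ge c.$$

*Proof.* *Step 1: the network.* Use Section 5.1 with $a=1$, so that $\varsigma\ge c\Lambda$. Choose $\vartheta_n\in\{-1/2,1/2\}$ with $|u_n^0-\vartheta_n|\ge1/2$. Fix a smooth odd function $f$ of period $4$ such that $|f|\le2$ and $f(x)=x$ on $[-1,1]$. Take $\Phi(x,y)=f(x)$ and $\kappa=2$. By (10), $\|u^*-\vartheta\|\le C/\Lambda$.

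Let $l\le c_1\Lambda^2$ be an odd integer, to be chosen in Step 5, where $c_1$ is a small constant. Divide the second half into $l$ blocks of length $k_0=\lfloor N_2/l\rfloor$. Use $\sigma=(f(y),0)$ in odd blocks, $\sigma=(0,f(x))$ in even blocks, and $\sigma=0$ in any remaining layers. If $G_j$ is the sum of $\delta_n$ over block $j$, the forward recursion is exactly
$$z_{-1}=0,\qquad z_0=y,\qquad z_j=z_{j-2}+G_jf(z_{j-1}),\qquad \mathcal T(y,\xi^+)=f(z_l).$$

The function $\mathcal T$ has period $4$ in $y$. Replacing $\xi^+$ by $-\xi^+$ replaces $z_j$ by $(-1)^jz_j$, and hence changes the sign of $\mathcal T$. Let $U$ be uniform on $[-2,2]$ and independent of $\xi^+$. Then $W=\partial_y\mathcal T(U,\xi^+)$ has a symmetric law.

*Step 2: the tail of $W$.* We show that
$$\mathbb P(|W|\ge64^l)\ge c\,8^{-l}.\tag{14}$$
Suppose first that every $G_j\ge64$. Call an interval a *$j$-branch* if $z_{j-1}$ and $z_j$ are affine on it, their slopes are at least $0$ and $64^j$ respectively, and $z_j$ maps it onto $[-1,1]+4i$ for some integer $i$. The interval $[-1,1]$ is a $0$-branch.

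On a $j$-branch, $z_{j+1}$ is affine with slope $z_{j-1}'+G_{j+1}z_j'\ge64z_j'$. Its image has length at least $128$, so complete intervals $[-1,1]+4i$ fill at least a quarter of that image. Their preimages are $(j+1)$-branches. By induction, $\partial_y\mathcal T\ge64^l$ on a subset of $[-1,1]$ of measure at least $2\cdot4^{-l}$.

It remains to bound $\mathbb P(\min_jG_j\ge64)$. By self-similarity, the variables $\gamma_j=(m/k_0)^HG_j$ have covariance $\Sigma_l$. It suffices that all $\gamma_j\ge r$, where
$$r=\max\{1,64(m/k_0)^H\}\le C(1+l^H/\Lambda).$$
Put $Z=l^{-H}\sum_j\gamma_j$, which is standard normal, and write $\gamma_j=\rho_jZ+\gamma_j'$ with $\gamma'$ independent of $Z$. Then $\operatorname{Var}\gamma_j'\le1$, and $\rho_j\ge\frac12l^{H-1}$ by Lemma 2.1(a). The inequality of Šidák (1967) for centred Gaussian vectors gives
$$\mathbb P\big(\max_j|\gamma_j'|\le1\big)\ge\prod_j\mathbb P(|\gamma_j'|\le1)\ge(2/3)^l.$$
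Therefore
$$\mathbb P\big(\min_j\gamma_j\ge r\big)\ge(2/3)^l\,\mathbb P(Z\ge4rl^{1-H})\ge c(2/3)^le^{-C(l^{2-2H}+l^2/\Lambda^2)}.$$
Since $2-2H<1$, this is at least $c2^{-l}$ when $c_1$ is small. This proves (14).

*Step 3: reduction to independent increments.* The Fourier series of a wrapped Gaussian shows that, given $\xi^+$, the law of $\bar u+G$ modulo $4$ is within $e^{-c_2\Lambda^2}$ of uniform in total variation, for every $\bar u$. We may therefore replace the values of $\partial_y\mathcal T$ in the run by independent copies of $W$. This changes probabilities by at most $Ke^{-c_2\Lambda^2}$, which tends to zero if the constant in the theorem is small.

Fix a layer $n<N_1$ and put $v_k=u_n^k-\vartheta_n$ in the modified run. By (9),
$$v_{k+1}=\operatorname{Proj}\big((1-\lambda_k)v_k-V_k\big),\qquad V_k=\frac{\lambda_k}{B_k}\sum_{i=1}^{B_k}W_{k,i}.$$
The projection is onto an interval containing $[-1/2,1/2]$ and contained in $[-3/2,3/2]$. The $V_k$ are independent and symmetric. It suffices to prove
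$$\mathbb P(|v_T|\ge1/8)\ge c,\tag{15}$$
with $l$ independent of $n$. Indeed, returning to the original run, summing over $n<N_1$ and using $\|u^*-\vartheta\|\le C/\Lambda$ then proves the theorem.

*Step 4: reflection.* Let $j_0\ge0$ be the smallest index with $\sum_{k>j_0}\lambda_k\le1/12$. Put $S_j=\sum_{k=j}^{T-1}V_k$, and let $j_*$ be the largest $j\ge j_0$ with $|S_j|\ge1/4$, if there is one.

Suppose that $j_*=j$ and $|v_T|<1/8$. The projection is inactive at any step ending in $(-1/2,1/2)$. If it is inactive from step $i$ onwards, then
$$v_i=v_T+S_i+\sum_{k\ge i}\lambda_kv_k.\tag{16}$$
For $i>j$, this gives $|v_i|<\frac18+\frac14+\frac18=\frac12$. Backward induction therefore shows that (16) holds at $i=j$, and so
$$|(1-\lambda_j)v_j-S_j|<1/4.$$
Changing the signs of $V_j,\dots,V_{T-1}$ preserves their law, the event $\{j_*=j\}$ and the value of $v_j$. Since $|S_j|\ge1/4$, the last inequality cannot hold for both signs. Hence
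$$\mathbb P(|v_T|\ge1/8,\ j_*\text{ exists})\ge\tfrac12\mathbb P(j_*\text{ exists}).\tag{17}$$

*Step 5: choice of $l$.* Suppose that $\sum_k\lambda_k\le1/12$, and take $l=1$. If $j_*$ does not exist and $|v_T|<1/8$, the same induction gives $|v_0|<1/2$, which is false. Together with (17), this proves (15).

Otherwise $\sum_{k\ge j_0}\lambda_k>1/12$. Give each trajectory used at a step $k\ge j_0$ the weight $\lambda_k/B_k$. Let $\mathcal N_l$ count the weights that are at least $64^{-l}$, and let $\bar l$ be the largest odd integer not exceeding $c_1\Lambda^2$. We may assume that $K\le64^{\bar l}/24$.

Some odd $l\le\bar l$ satisfies $\mathcal N_l\ge8^l/240$. If not, then $\mathcal N_1=0$ and the total weight is at most
$$K64^{-\bar l}+\frac1{240}\sum_{l\ge3,\ l\text{ odd}}8^l64^{-(l-2)}\le\frac1{12},$$
a contradiction. Use this $l$ in the network.

By (14), with probability at least $c$, one of the weighted summands in $S_{j_0}$ has absolute value at least one. For independent symmetric variables $Z_i$, Lévy's inequality gives $\mathbb P(|\sum_iZ_i|\ge1)\ge\frac12\mathbb P(\max_i|Z_i|\ge1)$. Thus $j_*$ exists with probability at least $c$, and (17) proves (15). ∎

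### 5.4. Main Theorem

**Theorem 5.6 (Complexity of samplewise backpropagation).** Let $H\in(1/2,1)$, and fix $d,p,L,\mu$ as in Section 3. There are $c,C,\varepsilon_0>0$ and $N_0$ such that, for all $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$, the complexity in Definition 3.3 satisfies
$$c\,\Psi(N,\varepsilon)\le\log K_N(\varepsilon)\le C\,\Psi(N,\varepsilon),$$
where
$$\Psi(N,\varepsilon)=N^{1-1/(2H)}+N^{H-1/2}\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon).$$
The same bounds hold for the subclass with $\sigma_u\equiv0$.

*Proof.* The upper bound is Theorem 4.4(b). For small $\varepsilon_0$, Lemma 5.3 gives $\log K_N(\varepsilon)\ge cM$. Lemma 5.4 with $t=C_2^{-1}\log(1/\varepsilon)$ gives
$$\log K_N(\varepsilon)\ge c\big(\Lambda\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon)\big).$$
Average the two lower bounds. All the examples have $\sigma_u\equiv0$. ∎

**Corollary 5.7 (Best constant in the $1/K$ rate).** In the same setting, for large $N$,
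$$\exp(cN^{2H-1})\le\sup_{K\ge1}K\,\mathcal R_N(K)\le\exp(CN^{2H-1}).$$
The upper bound is attained by projected samplewise SGD.

*Proof.* Theorem 4.4(a) gives the upper bound. In Lemma 5.4 take $t=(\Lambda/(8C_2))^2$ and $K=\lfloor ce^{\Lambda^2/(32C_2)}\rfloor$. Then $\mathcal R_N(K)>e^{-\Lambda^2/(64C_2)}$, which gives the lower bound. ∎

**Remark 5.8 (The moment assumption).** By (1) and (3), the second and fourth adjoint moments assumed by Han and Xu (2026) are at most $\exp(CN^{2H-1})$ under Assumption 3.1 alone. This order is sharp over $\mathcal P_N$. Indeed, when $\sigma_u\equiv0$ we have $\mathbb E\|\widehat g\|^2\le C(1+\max_n\mathbb E|\widehat p_n|^2)$. A uniform moment bound $\exp(o(N^{2H-1}))$ would then contradict the example in Corollary 5.7, by Lemma 4.3. Removing the explicit $h^{-1}$ term from their estimate therefore leaves the dominant depth dependence unchanged.

**Remark 5.9 (What the method may know).** The two problems in Lemma 5.2 share $b$, $\sigma$ and $\ell$. The lower bound of Theorem 5.6 thus holds even when these functions are known. In Lemma 5.3, the entire adjoint vanishes whenever $|y_N|\ge1$. The fixed accuracy bound $\exp(cN^{1-1/(2H)})$ therefore also holds when every $\widehat p_n$ is observed. We do not claim this extension for Lemma 5.4.

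## 6. Conclusions

For $H>1/2$ and variance preserving noise, we have determined the worst case depth dependence of samplewise backpropagation, up to constants in the exponents, for uniformly well conditioned networks of fixed width. No method in Definition 3.3 has a $C/K$ bound with $C$ smaller than $\exp(cN^{2H-1})$. At a small fixed accuracy, rejecting atypical noise and randomly perturbing the parameters lowers the cost from $\exp\Theta(N^{2H-1})$ to the optimal $\exp\Theta(N^{1-1/(2H)})$. A polynomial guarantee requires a smaller problem class, a different noise scale, or further information such as loss values.
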